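# A Short Proof of Consensus and Exponentially Fast Social Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit a model of social learning in which each agent averages her own Bayesian posterior with her neighbors' beliefs. There are finitely many states and signals, individual likelihoods are positive, and signals are i.i.d. over time but may be arbitrarily correlated across agents. Suppose that the network is strongly connected, every agent has positive self-reliance, and some agent has a positive prior on the true state. Molavi, Rahnama Rad, Tahbaz-Salehi, and Jadbabaie showed that, almost surely, the agents then reach consensus and their beliefs in states distinguishable from the truth vanish exponentially fast, with exponent at most the top Lyapunov exponent of the linearized dynamics. We give a short proof of these results under the same assumptions. It rests on two applications of the concavity of the logarithm and an entrywise comparison of matrices. Asymptotic learning, on which the original proof relies, becomes a corollary.**

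## I. Introduction

People who cannot settle a question from their own experience often consult others and adopt a blend of the opinions they hear. Jadbabaie *et al.* [2] model this behavior with a simple rule: in every period, an agent applies Bayes' rule to her private signal and averages the result with the beliefs of her neighbors. Molavi *et al.* [1] showed that, under the assumptions recalled in Section III, such agents discard distinguishable states exponentially fast and eventually agree on the remaining ones.

The rule is simple, but the existing analysis has several layers. It starts from asymptotic learning. That result is obtained by showing that one-step forecasts become correct, extending this to forecasts over every finite horizon, constructing a revealing string of signals for each agent, and propagating the conclusion through the network [2], [3]. The argument of [1] then proves stability of the linearized dynamics by martingale convergence, and returns to the nonlinear dynamics using Oseledets' theorem and the stability theory of Barreira and Valls [4]. Consensus is deduced from a theorem on infinite matrix products.

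In Section IV we show that correct *one-step* forecasts already suffice for the return to the nonlinear dynamics. The true update matrix differs from its linearization only through the ratio of each agent's forecast to the true probability of her signal. When these ratios tend to one, the two systems differ by a subexponential factor, whether or not beliefs are yet known to be close to the truth. It remains to show that the linear system has a negative exponent, which follows from Jensen's inequality and a two-period identity. In Section V we obtain consensus by summing a series. Apart from elementary analysis, we use only the Perron–Frobenius theorem and the Furstenberg–Kesten theorem. The latter defines the exponent in the statement and says nothing about its sign.

Our proof builds on several earlier ideas. The correctness of one-step forecasts, and the weighted sum of log-beliefs that we use to prove it, come from [2]. The martingale in our Lemma 2 is the one used in [1]. The closest work is that of Kayaalp *et al.* [5], who replace nonlinear stability theory with an entrywise comparison and obtain exact rates for a variant in which all posteriors are averaged. Their comparison takes asymptotic learning as an input, so it retains the first layer described above. Bounding a Lyapunov exponent by the largest expected logarithmic growth of a linear functional is a method of Protasov and Jungers [6]. General results that deduce a negative exponent from convergence of a random product to zero, such as that of Bougerol and Picard [7], are not needed here. Bounds on the rate in terms of the network are studied in [8].

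What we have not seen elsewhere is the use of one-step forecasts alone to drive the comparison, and the two-period proof that the exponent is negative. Together, these remove multi-step forecasts, revealing strings, martingale convergence, and nonlinear stability theory from the argument.

## II. Model

### A. Environment

There are $n$ agents and a finite set $\Theta$ of states, one of which, $\theta^*$, is true. In period $t\ge1$, agent $i$ privately observes a signal $\omega_{i,t}$ from a finite set $S_i$. The profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are i.i.d. with law $\ell(\cdot|\theta^*)$. The $i$th marginal of the likelihood function $\ell(\cdot|\theta)$ is denoted by $\ell_i(\cdot|\theta)$.

As in [1], we require $\ell_i(s_i|\theta)>0$ for all $i$, $s_i$, and $\theta$. The joint law is otherwise unrestricted, and some profiles may have probability zero. All probabilities and expectations are taken under $\theta^*$.

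### B. Belief Updates

Let $A=(a_{ij})$ be a row-stochastic matrix of weights. The social network has an edge from $j$ to $i$ when $a_{ij}>0$. Starting from a given prior $\mu_{i,0}$ on $\Theta$, agent $i$ follows the rule

$$
\mu_{i,t}(\theta)=a_{ii}\,\frac{\ell_i(\omega_{i,t}|\theta)}{m_{i,t-1}(\omega_{i,t})}\,\mu_{i,t-1}(\theta)+\sum_{j\ne i}a_{ij}\,\mu_{j,t-1}(\theta), \tag{1}
$$

where $m_{i,t-1}(s_i)=\sum_{\theta}\ell_i(s_i|\theta)\mu_{i,t-1}(\theta)$ is her one-step forecast.

### C. States of the World

Let $\bar\Theta$ consist of the states $\theta$ such that $\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)$ for every $i$. We call the other states *distinguishable*. We write $\mu_t(\theta)$ for the column vector with entries $\mu_{i,t}(\theta)$, and $\bar\mu_t$ for the concatenation of these vectors over the distinguishable states. If there are no such states, we set $\bar\mu_t=0$.

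### D. Some Notation

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. We use the maximum norm and its induced matrix norm, so that $\|B\|=\max_i(B\mathbf 1)_i$ when $B\ge0$. Exponential rates do not depend on this choice.

Define the likelihood ratios and the forecast ratios by

$$
L_{i,t}(\theta)=\frac{\ell_i(\omega_{i,t}|\theta)}{\ell_i(\omega_{i,t}|\theta^*)},
\qquad
q_{i,t}=\frac{m_{i,t-1}(\omega_{i,t})}{\ell_i(\omega_{i,t}|\theta^*)}=\sum_{\theta\in\Theta}L_{i,t}(\theta)\,\mu_{i,t-1}(\theta).
$$

Each $L_{i,t}(\theta)$ has mean one and is independent of earlier signals, so $\mathbb E\,q_{i,t}=1$. There is also a constant $\kappa\geq1$ such that all the $L_{i,t}(\theta)$, and hence all the $q_{i,t}$, lie in $[1/\kappa,\kappa]$. In this notation, (1) reads

$$
\mu_{i,t}(\theta)=a_{ii}\,\frac{L_{i,t}(\theta)}{q_{i,t}}\,\mu_{i,t-1}(\theta)+\sum_{j\ne i}a_{ij}\,\mu_{j,t-1}(\theta). \tag{2}
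$$

Since $L_{i,t}(\theta)=1$ for $\theta\in\bar\Theta$, we have

$$
q_{i,t}=1+\sum_{\theta\notin\bar\Theta}\bigl(L_{i,t}(\theta)-1\bigr)\mu_{i,t-1}(\theta). \tag{3}
$$

Thus $\bar\mu_t$ is a function of $\bar\mu_{t-1}$ and $\omega_t$, and this function fixes the origin. Its Jacobian there is obtained by setting $q_{i,t}=1$ in (2). It is block diagonal, with one block

$$
M_t^\theta=A+\operatorname{diag}\bigl(a_{ii}(L_{i,t}(\theta)-1)\bigr)
$$

for each $\theta\notin\bar\Theta$. For fixed $\theta$, these matrices are i.i.d. and nonnegative, take finitely many values, and have mean $A$.

Put $\Phi_t^\theta=M_t^\theta\cdots M_1^\theta$. The Furstenberg–Kesten theorem [9] states that, for products of i.i.d. matrices with $\mathbb E\log^+\|M_1^\theta\|<\infty$, the following limits exist and agree almost surely:

$$
\lambda(\theta):=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|\Phi_t^\theta\|=\lim_{t\to\infty}\frac1t\log\|\Phi_t^\theta\|. \tag{4}
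$$

The limit is finite because $M_t^\theta\ge A/\kappa$. When distinguishable states exist, the top Lyapunov exponent of the Jacobian is therefore $\lambda_1=\max_{\theta\notin\bar\Theta}\lambda(\theta)$.

## III. Assumptions

We work under the three assumptions of [1].

*Assumption 1:* Every agent can be reached from every other along a directed path in the network.

*Assumption 2:* $\mu_{i,0}(\theta^*)>0$ for some agent $i$.

*Assumption 3:* $a_{ii}>0$ for every agent $i$.

Assumptions 1 and 3 imply that all entries of $A^t$ are positive for $t\ge n$. The same is then true of any product of at least $n$ nonnegative matrices whose positive entries occupy the same positions as those of $A$. Both $M_t^\theta$ and the coefficient matrix in (2) are of this kind.

By the Perron–Frobenius theorem, there is a vector $v$ with positive entries such that

$$
v^TA=v^T,\qquad v^T\mathbf 1=1,\qquad A^t\to\mathbf 1v^T .
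$$

## IV. Learning

We first show that the forecast ratios tend to one. We then use this fact to pass directly to exponential learning.

### A. Correct Forecasts

The following is a form of a result of [2]. Its proof needs only a telescoping sum of expectations.

*Lemma 1:* Under Assumptions 1–3, $q_{i,t}\to1$ almost surely for every $i$.

*Proof:* By Assumption 2 and the observation in Section III, $\mu_{i,t}(\theta^*)>0$ for all $i$ and all $t\ge n$. For such $t$, the random variable

$$
W_t=\sum_i v_i\log\mu_{i,t}(\theta^*)\le0
$$

takes finitely many values and is therefore integrable. For $t>n$, concavity of the logarithm applied to (2) at $\theta^*$ gives

$$
\log\mu_{i,t}(\theta^*)\ge\sum_{j}a_{ij}\log\mu_{j,t-1}(\theta^*)-a_{ii}\log q_{i,t}.
$$

Multiply by $v_i$, sum over $i$, and take expectations. Using $v^TA=v^T$ and $\mathbb E\,q_{i,t}=1$, we obtain

$$
\mathbb E\,W_t-\mathbb E\,W_{t-1}\ge\sum_i v_ia_{ii}\,\mathbb E\,\psi(q_{i,t}),
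\qquad \psi(x)=x-1-\log x\ge0 .
$$

Since $W_t\le0$, summing over $t$ yields

$$
\mathbb E\sum_{t>n}\sum_i v_ia_{ii}\,\psi(q_{i,t})\le-\mathbb E\,W_n<\infty .
$$

The series is thus almost surely finite, and $v_ia_{ii}>0$, so $\psi(q_{i,t})\to0$. As $\psi$ is bounded away from zero outside every neighborhood of $1$, the claim follows. ■

### B. Exponential Learning

We now state the main result, which is Proposition 2 of [1].

*Proposition 1:* Under Assumptions 1–3, if $\bar\mu_0\ne0$, then almost surely

$$
\limsup_{t\to\infty}\frac1t\log\|\bar\mu_t\|\le\lambda_1<0 .
$$

The sign of the exponent is the subject of our second lemma.

*Lemma 2:* Under Assumptions 1 and 3, $\lambda(\theta)<0$ for every $\theta\notin\bar\Theta$.

*Proof:* Fix $\theta\notin\bar\Theta$ and drop it from the notation. Let $r=n+2$, and let $K=\{z\ge0:v^Tz=1\}$, a compact set. For $z\in K$, the random variable $X(z)=v^T\Phi_r z$ is positive and has mean $v^TA^rz=1$. We claim that it is not almost surely constant.

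Suppose that $X(z)=1$ almost surely, and put $y=A^nz$, which has positive entries. Averaging over the first $n$ signal profiles shows that

$$
v^TBCy=1 \tag{5}
$$

for any two values $B$ and $C$ that $M_1$ takes with positive probability. The left side is linear in each of $B$ and $C$, and $A$ is an average of these values. Hence (5) also holds when either or both are replaced by $A$. For any such value $B$, it follows that

$$
v^T(B-A)^2y=v^TBBy-v^TBAy-v^TABy+v^TAAy=0. \tag{6}
$$

But $B-A$ is diagonal and $v$ and $y$ have positive entries, so (6) forces $B=A$. By Assumption 3, $L_{i,1}(\theta)=1$ almost surely for every $i$. Since each individual signal has positive probability, this means that $\theta\in\bar\Theta$, a contradiction.

By the claim, Jensen's inequality is strict: $\mathbb E\log X(z)<0$ for all $z\in K$. This expectation is a finite sum of continuous functions of $z$, so it has a maximum $-c<0$ on $K$. By homogeneity,

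$$
\mathbb E\log (v^T\Phi_r z)\le\log (v^Tz)-c\qquad\text{for all nonzero }z\ge0 .
$$

Successive blocks of $r$ matrices are i.i.d. Applying this inequality to each block, conditionally on the earlier ones, gives $\mathbb E\log (v^T\Phi_{kr}\mathbf 1)\le-kc$ for all $k\geq1$. Finally, $\|\Phi_{kr}\|\le v^T\Phi_{kr}\mathbf 1/\min_iv_i$, so (4) yields $\lambda(\theta)\le-c/r<0$. ■

*Proof of Proposition 1:* Let $\theta\notin\bar\Theta$. The coefficient matrix in (2) is $M_t^\theta$ with its $i$th diagonal entry divided by $q_{i,t}$. It therefore lies between $e^{-\delta_t}M_t^\theta$ and $e^{\delta_t}M_t^\theta$, where $\delta_t=\max_i|\log q_{i,t}|$. All the matrices and vectors involved are nonnegative, so these bounds can be iterated. With $\Delta_t=\delta_1+\dots+\delta_t$, we get

$$
e^{-\Delta_t}\,\Phi_t^\theta\mu_0(\theta)\le\mu_t(\theta)\le e^{\Delta_t}\,\Phi_t^\theta\mu_0(\theta). \tag{7}
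$$

By Lemma 1, $\delta_t\to0$, and hence $\Delta_t/t\to0$, almost surely. The upper bound in (7), together with (4), gives

$$
\limsup_{t\to\infty}\frac1t\log\|\mu_t(\theta)\|\le\lambda(\theta)
$$

almost surely. Take the maximum over the finitely many $\theta\notin\bar\Theta$ and apply Lemma 2. ■

If $\bar\mu_0=0$, then $\bar\mu_t=0$ for all $t$. We thus recover Proposition 1 and Corollary 1 of [1], neither of which was used above.

*Corollary 1:* Under Assumptions 1–3, $\bar\mu_t\to0$ almost surely. If in addition $\bar\Theta=\{\theta^*\}$, then $\mu_{i,t}(\theta^*)\to1$ almost surely for every $i$.

The lower bound in (7) also identifies the exact rate, as in the variant studied in [5]. Suppose that $\theta\notin\bar\Theta$ and $\mu_0(\theta)\ne0$. Then $\Phi_n^\theta\mu_0(\theta)$ has positive entries, so it is at least $b\,\Phi_n^\theta\mathbf 1$ for some $b>0$ depending on the first $n$ profiles. Consequently, $\|\mu_t(\theta)\|\ge b\,e^{-\Delta_t}\|\Phi_t^\theta\|$ for $t\geq n$, and $\frac1t\log\|\mu_t(\theta)\|\to\lambda(\theta)$ almost surely.

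The use of two periods in (6) is what accommodates arbitrary correlation. For example, take two agents with all weights equal to $1/2$ who, under $\theta^*$, observe the same fair coin. Let their probabilities of heads under $\theta$ be $2/3$ and $1/3$. Then $v^TM_1^\theta\mathbf 1=1$ almost surely, so one period yields no strict inequality. Moreover, the profile that maximizes both agents' likelihood ratios, on which the proof of [1, Lemma 1] relies, never occurs. Our Lemma 2 uses only profiles of positive probability.

## V. Consensus

It remains to determine what happens to beliefs in the states that no agent can rule out. By (3), the departure of these beliefs from plain averaging is controlled by $\bar\mu_t$, and is therefore summable. This is the idea behind Proposition 3 of [1], which we now prove directly.

*Proposition 2:* Under Assumptions 1–3, there is almost surely a probability distribution $\mu_\infty$ on $\Theta$, which may depend on the signals, such that $\mu_{i,t}(\theta)\to\mu_\infty(\theta)$ for all $i$ and all $\theta\in\Theta$.

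*Proof:* For $\theta\notin\bar\Theta$, the common limit is zero by Corollary 1. For $\theta\in\bar\Theta$, equation (2) becomes

$$
\mu_t(\theta)=A\mu_{t-1}(\theta)+e_t,
\qquad
e_{i,t}=a_{ii}\,\frac{1-q_{i,t}}{q_{i,t}}\,\mu_{i,t-1}(\theta).
$$

By (3), $\|e_t\|\le\kappa^2|\Theta|\,\|\bar\mu_{t-1}\|$. Hence $\sum_t\|e_t\|<\infty$ almost surely, by Proposition 1 if $\bar\mu_0\neq0$ and trivially otherwise. Since $\|A^t\|=1$ and $A^t\to\mathbf 1v^T$, dominated convergence for series gives

$$
\mu_t(\theta)=A^t\mu_0(\theta)+\sum_{\tau=1}^tA^{t-\tau}e_\tau
\;\longrightarrow\;
\mathbf 1\,v^T\Bigl(\mu_0(\theta)+\sum_{\tau=1}^\infty e_\tau\Bigr).
$$

All entries of this limit are equal. Because $\Theta$ is finite, the limits over all states form a probability distribution. ■

## VI. Conclusion

We proved the learning and consensus results of [1] under their original assumptions. Concavity of the logarithm shows both that one-step forecasts become correct and that the linearized dynamics have a negative exponent. The first fact keeps beliefs in distinguishable states within a subexponential factor of the linear system, and the second makes them decay. Their summability then gives consensus. The constant in Lemma 2 comes from compactness, so the proof does not show how the exponent depends on the network. For that question we refer to [5] and [8].
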